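# One Test Location Suffices: A Short Proof and a Correction of the Power Bound for Attacked Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) state a Gaussian lower bound on the power of a learned-kernel two-sample test (TST) under adversarial perturbations. The bound is false as printed. This paper gives an elementary proof of a corrected bound and shows that the corrections are unavoidable. First, we observe that the variance floor $s^2$ assumed in the theorem forces the two mean embeddings to differ by at least $s/\sqrt8$ at some point. One application of Hoeffding's inequality at that point gives the printed bound, up to an exponentially small remainder, whenever the effective attack budget is below $s/\sqrt8$. Furthermore, we obtain a bound for all budgets and sample sizes, with a corrected attack penalty and no training penalty. Second, we show by counterexamples that the remainder cannot be removed and that the constant $1/\sqrt8$ cannot be increased.

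## 1. Introduction

Kernel TSTs compare two samples through their mean embeddings (Gretton et al., 2012), often with a kernel learned on separate data (Sutherland et al., 2017; Liu et al., 2020). Xu et al. (2022) demonstrated experimentally that small perturbations can defeat such tests. Their main theorem (Theorem 2 there, Eq. (3) below) bounds the power of the attacked test from below. Its proof, the only one we know, uses two covering arguments, a bounded-difference calculation for a variance estimator, a perturbation bound for a ratio, the uniform convergence theorem of Liu et al. (2020), and the central limit theorem for $U$-statistics.

However, **the theorem cannot be proved as printed, because it is false.** Its derivation sends the attack budget to zero in one step and the sample size to infinity in another, and its statement records neither limit. We replace both limits by explicit conditions, and our proof needs none of the tools just listed.

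First, we show that every admissible kernel has a *test location* at which the two distributions are separated. The difference between the samples at that location is a scalar average, so Hoeffding's inequality controls it. This proves the printed bound up to an exponentially small remainder for budgets below an explicit radius, and a corrected bound for all budgets (Section 3.1).

Second, we show that the radius is sharp, and that a remainder is needed even when there is no attack (Section 3.2).

## 2. Non-Parametric Two-Sample Tests

We follow the setting of Xu et al. (2022). Earlier work is discussed in Appendix C.

### 2.1. Problem Formulation

Let $\mathbb P,\mathbb Q$ be distributions on $\mathcal X\subset\mathbb R^d$. A positive definite kernel $k_\theta$, $\theta\in\Theta$, is selected using $n_{\rm tr}$ training points from each. The test samples $S_{\mathbb P}=(x_i)_{i=1}^n\sim\mathbb P^n$ and $S_{\mathbb Q}=(y_i)_{i=1}^n\sim\mathbb Q^n$, where $n=n_{\rm te}\ge2$, are independent of each other and of the training data.

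An *attack* with budget $\epsilon\ge0$ replaces $S_{\mathbb Q}$ by $\tilde S_{\mathbb Q}=(\tilde y_i)_{i=1}^n\in\mathcal X^n$ with $\|\tilde y_i-y_i\|_\infty\le\epsilon$. It may be randomized and may depend on the kernel and on all the data.

### 2.2. Test Statistic

Put $W_i=k_\theta(\cdot,x_i)-k_\theta(\cdot,y_i)$ and $H_{ij}=\langle W_i,W_j\rangle$, the inner product being that of the reproducing kernel Hilbert space of $k_\theta$. The *witness function* is $\mu=\mathbb E W_1$. The squared maximum mean discrepancy and its estimator are

$$
\mathrm{MMD}^2=\|\mu\|^2=\mathbb E H_{12},\qquad
\widehat{\mathrm{MMD}}^2(S_{\mathbb P},S_{\mathbb Q};k_\theta)=\frac1{n(n-1)}\sum_{i\ne j}H_{ij}. \tag{1}
$$

At significance level $\alpha\in(0,1)$, the test rejects when $n\widehat{\mathrm{MMD}}^2$ exceeds a threshold $r$. We allow any threshold, possibly data-dependent, with

$$
r\le12\nu\sqrt{n\log(1/\alpha)}, \tag{2}
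$$

where $\nu$ bounds the kernel. Xu et al. use (2) with $4$ in place of $12$, so their threshold is covered. For completeness, Appendix B.5 verifies (2) for exact null and permutation quantiles.

The power under attack, given the training data, is

$$
\mathrm{TP}(\theta)=\Pr\big(n\widehat{\mathrm{MMD}}^2(S_{\mathbb P},\tilde S_{\mathbb Q};k_\theta)>r\big).
$$

### 2.3. Test Criterion

Define

$$
\sigma_\theta^2=4\big(\mathbb E[H_{12}H_{13}]-(\mathbb E H_{12})^2\big),\qquad
\mathcal F(k_\theta)=\mathrm{MMD}^2/\sigma_\theta .
$$

Training maximizes the empirical criterion $\hat{\mathcal F}$, which is $\widehat{\mathrm{MMD}}^2$ divided by a positive, regularized estimate of $\sigma_\theta$. The form of that estimate will play no role.

## 3. Test Power Under Adversarial Attacks

### 3.1. Theoretical Analysis

The following assumptions are taken from Xu et al. (2022).

**Assumption 1.** For some $s>0$, the kernel parameter is selected from $\bar\Theta_s=\{\theta\in\Theta:\sigma_\theta^2\ge s^2\}$.

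**Assumption 2.** $k_\theta(x,x)\le\nu$ for all $\theta$ and $x$. Consequently $|k_\theta|\le\nu$, $\|W_i\|^2\le4\nu$ and $|H_{ij}|\le4\nu$.

**Assumption 3.** $|k_\theta(x,y)-k_\theta(x',y')|\le L_2(\|x-x'\|_2+\|y-y'\|_2)$ for all $\theta,x,x',y,y'$.

Xu et al. also assume that $\Theta\subset\mathbb R^\kappa$ has radius at most $R_\Theta$ and that $k_\theta$ is $L_1$-Lipschitz in $\theta$. Our proofs do not need these two conditions, and our counterexamples satisfy them.

Write

$$
\eta=L_2\epsilon\sqrt d,\qquad
\mathcal F^*=\sup_{\theta\in\bar\Theta_s}\mathcal F(k_\theta),\qquad
\hat\theta\in\arg\max_{\theta\in\bar\Theta_s}\hat{\mathcal F}(k_\theta).
$$

We call $\eta$ the *effective budget*. Theorem 2 of Xu et al. asserts that, with probability at least $1-\delta$,

$$
\mathrm{TP}(\hat\theta)\ge\Phi\left[\sqrt n\left(\mathcal F^*-\frac{C_1}{\sqrt{n_{\rm tr}}}\sqrt{\log\frac{\sqrt{n_{\rm tr}}}{\delta}}-\frac{C_2\eta}{\sqrt n}\sqrt{\log\frac{\sqrt n}{\delta}}\right)-C_3\sqrt{\log\frac1\alpha}\right]. \tag{3}
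$$

Here $\Phi$ is the standard normal distribution function, and $C_1,C_2,C_3$ depend on $\nu,s,L_1,R_\Theta,\kappa$ and the regularization parameter.

In the original argument, Assumption 1 keeps a denominator away from zero. We use it as a source of signal.

**Lemma 1.** *For every $\theta\in\bar\Theta_s$, there is a point $v\in\mathcal X$ with $|\mu(v)|\ge s/\sqrt8$.*

See Appendix B.1 for the proof. An attack moves the empirical witness at $v$ by at most $\eta$, which leads to the next result.

**Proposition 1.** *Under Assumptions 1 to 3, suppose that $\eta<s/\sqrt8$, and put $\gamma=(s/\sqrt8-\eta)^2/(16\nu^2)$. If*

$$
n\ge\max\left\{\frac2\gamma,\ \frac{36\log(1/\alpha)}{\gamma^2}\right\}, \tag{4}
$$

*then $\mathrm{TP}(\theta)\ge1-e^{-\gamma n}$ for every $\theta\in\bar\Theta_s$ and every attack.*

See Appendix B.2 for the proof.

**Remark 1.** Proposition 1 holds for each admissible kernel, and the test data are independent of the training data. It therefore applies to $\hat\theta$ whatever the training produces. This is why no uniform convergence result is needed.

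We can now state the corrected theorem.

**Theorem 1.** *Under Assumptions 1 to 3, the following hold for every training sample and every attack.*

*(i) If $\eta<s/\sqrt8$ and (4) holds, then (3) holds with $e^{-\gamma n}$ subtracted from its right-hand side, for any choice of $C_1,C_2,C_3$.*

*(ii) There are $c,C_2,C_3>0$, depending only on $\nu$ and $s$, such that for all $\epsilon\ge0$, $n\ge2$ and $\alpha\in(0,1)$,*

$$
\mathrm{TP}(\hat\theta)\ge\Phi\left[\sqrt n\Big(\mathcal F^*-C_2\,\eta\,\mathbf 1\{\eta>s/4\}\Big)-C_3\sqrt{\log\frac1\alpha}\right]-e^{2-cn}. \tag{5}
$$

See Appendix B.3 for the proof.

**Remark 2.** Part (i) covers the regime of small $\epsilon$ and large $n$ in which (3) was derived. For $\eta\le s/4$, part (ii) gives (3) up to the remainder at every sample size and level, with the training and attack penalties deleted and with no exceptional probability $\delta$. For larger budgets, (5) keeps an attack penalty proportional to $L_2\epsilon\sqrt d$, but it no longer decays with $n$.

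### 3.2. Necessity of the Corrections

Theorem 1 is weaker than (3) in two respects: it has a remainder, and its penalty for large budgets does not decay. Neither can be avoided.

**Proposition 2.** *Fix $\alpha,\delta\in(0,1)$, let $n_{\rm tr}=n$, and let the test have level $\alpha$. The following hold for any constants $C_1,C_2,C_3$ independent of $n$, in examples satisfying all the assumptions of Xu et al.*

*(a) For every $h>0$, there is an example with $\eta=(1+h)s/\sqrt8$ and an attack such that $\mathrm{TP}(\hat\theta)\le\alpha$ for all $n$, while the right-hand side of (3) tends to $1$.*

*(b) There is an example with $\epsilon=0$ in which, for all large $n$, the right-hand side of (3) exceeds $\mathrm{TP}(\hat\theta)$ by at least $(1-\alpha)100^{-n}-e^{-8n}>0$.*

See Appendix B.4 for the proof.

**Remark 3.** The two examples correspond to two steps of the original argument. In Appendix B.1 of Xu et al., the change $\Delta$ of the statistic under attack is treated with McDiarmid's inequality, which concerns $\Delta-\mathbb E\Delta$. The mean is dropped because it vanishes as $\epsilon\to0$. In example (a), however, $\mathbb E\Delta=-\epsilon^2$ for every $n$. In their Appendix B.3, a normal approximation is used as an exact value, which example (b) rules out.

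## 4. Conclusions

The power bound of Xu et al. (2022) holds up to an exponentially small remainder for effective budgets below $s/\sqrt8$, and it can fail completely just above that radius. The proof consists of a variance identity, Hoeffding's inequality and the Cauchy–Schwarz inequality. Our counterexamples do not affect the attacks, defenses or experiments of that paper.

One limitation is that the constants in (5) are large, and $\mathcal F^*$ enters the proof only through $\mathcal F^*\le4\nu/s$. The theorem therefore does not rank kernels at moderate sample sizes. Like the original argument, ours does not treat Monte Carlo or wild bootstrap approximations of the threshold.

## A. Notation Table

| Notation | Description |
|---|---|
| $n,\ n_{\rm tr}$ | Test and training sample sizes |
| $\alpha,\ r$ | Significance level and rejection threshold |
| $\nu,\ L_2$ | Bound on the kernel and its Lipschitz constant in the inputs |
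| $s^2$ | Lower bound on $\sigma_\theta^2$ |
| $\epsilon,\ \eta$ | Attack budget and effective budget $L_2\epsilon\sqrt d$ |
| $\mu,\ v$ | Witness function and test location |
| $\mathcal F^*$ | Supremum of the test criterion over $\bar\Theta_s$ |

## B. Theoretical Analysis

We use the Gaussian tail bound $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$ and the following classical result.

**Hoeffding's inequality (Hoeffding, 1963).** *Let $T$ be a sum of $N$ independent random variables, each confined to an interval of length $b$. For $t>0$, both $\Pr(T-\mathbb ET\ge t)$ and $\Pr(T-\mathbb ET\le-t)$ are at most $\exp(-2t^2/(Nb^2))$.*

### B.1. Proof of Lemma 1

**Lemma 1 (Restated).** *If $\sigma_\theta^2\ge s^2$, then $|\mu(v)|\ge s/\sqrt8$ for some $v\in\mathcal X$.*

*Proof.* Given $(x_1,y_1)$, the variables $H_{12}$ and $H_{13}$ are independent, and each has mean $\langle W_1,\mu\rangle=\mu(x_1)-\mu(y_1)$. Since $x_1$ and $y_1$ are independent,

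$$
\sigma_\theta^2=4\operatorname{Var}[\mu(x_1)-\mu(y_1)]=4\operatorname{Var}[\mu(x_1)]+4\operatorname{Var}[\mu(y_1)]. \tag{6}
$$

If $|\mu|<s/\sqrt8$ everywhere, both variances on the right are less than $s^2/8$. Then $\sigma_\theta^2<s^2$, a contradiction. ∎

### B.2. Proof of Proposition 1

**Proposition 1 (Restated).** *Let $g=s/\sqrt8-\eta>0$ and $\gamma=g^2/(16\nu^2)$. Under (4), $\mathrm{TP}(\theta)\ge1-e^{-\gamma n}$ for every $\theta\in\bar\Theta_s$ and every attack.*

*Proof.* Take $v$ from Lemma 1 and set

$$
T=\frac1n\sum_{i=1}^n\big(k_\theta(v,x_i)-k_\theta(v,y_i)\big).
$$

This is a sum of $2n$ independent terms in $[-\nu/n,\nu/n]$, and $|\mathbb ET|=|\mu(v)|\ge\eta+g$. Apply Hoeffding's inequality with $t=g/2$ to the tail facing the origin. With probability at least $1-e^{-\gamma n}$, we have $|T|>\eta+g/2$. We show that on this event the test rejects under every attack.

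Let $\tilde T$ and $\tilde W_i$ be $T$ and $W_i$ with $\tilde y_i$ in place of $y_i$. Since $\|\tilde y_i-y_i\|_2\le\epsilon\sqrt d$, Assumption 3 gives $|\tilde T-T|\le\eta$. By the reproducing property and Cauchy–Schwarz,

$$
\frac g2<|\tilde T|=\frac1n\Big|\Big\langle\sum_i\tilde W_i,\ k_\theta(\cdot,v)\Big\rangle\Big|\le\frac{\sqrt\nu}{n}\Big\|\sum_i\tilde W_i\Big\|.
$$

Hence, by (1),

$$
(n-1)\,\widehat{\mathrm{MMD}}^2(S_{\mathbb P},\tilde S_{\mathbb Q};k_\theta)
=\frac1n\Big\|\sum_i\tilde W_i\Big\|^2-\frac1n\sum_i\|\tilde W_i\|^2
>\frac{ng^2}{4\nu}-4\nu=4\nu(\gamma n-1).
$$

By (4), $4\nu(\gamma n-1)\ge2\nu\gamma n\ge12\nu\sqrt{n\log(1/\alpha)}$. The last quantity is positive and, by (2), at least $r$. Thus $n\widehat{\mathrm{MMD}}^2>r$. ∎

### B.3. Proof of Theorem 1

**Theorem 1 (Restated).** *(i) Under the conditions of Proposition 1, (3) holds up to $e^{-\gamma n}$. (ii) Inequality (5) holds for all $\epsilon,n,\alpha$, with*

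$$
c=\frac{s^2}{1600\nu^2},\qquad C_2=\frac{4B}{s},\qquad C_3=\frac{6B}{c},\qquad\text{where } B=\frac{4\nu}{s}+\frac s\nu .
$$

*Proof.* Condition on the training data, so that $\hat\theta$ is a fixed element of $\bar\Theta_s$. Part (i) follows from Proposition 1 because $\Phi\le1$. For part (ii), there are three cases.

1. Suppose $\eta>s/4$ or $6\sqrt{\log(1/\alpha)}>c\sqrt n$. Then at least $B\sqrt n$ is subtracted from $\sqrt n\,\mathcal F^*$ in the argument of $\Phi$. Assumptions 1 and 2 give $\mathcal F^*\le4\nu/s$, so the argument is at most $-s\sqrt n/\nu$. The $\Phi$ term is then at most $e^{-s^2n/(2\nu^2)}\le e^{-cn}$, and the right-hand side of (5) is negative.

2. Suppose $cn<2$. Then $e^{2-cn}>1$, and the right-hand side is again negative.

3. Otherwise, $\eta\le s/4$ and $n\ge\max\{2/c,\ 36\log(1/\alpha)/c^2\}$. Since $1/\sqrt8-1/4>1/10$, we have $\gamma\ge c$, so (4) holds. Proposition 1 gives $\mathrm{TP}(\hat\theta)\ge1-e^{-cn}$, which implies (5). ∎

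### B.4. Proof of Proposition 2

In both examples, $d=1$, the family consists of the single kernel $k(x,y)=xy$ with $\Theta=\{0\}$, and $s=\sigma_0$. The conditions on the parameterization hold trivially, and the power does not depend on the training data. Since $n_{\rm tr}=n$, the right-hand side of (3) equals

$$
\Phi\big(\sqrt n\,\mathcal F^*-O(\sqrt{\log n})\big). \tag{7}
$$

*Proof of (a).* Let $\mathcal X=[-1-h,1+h]$, so that we may take $\nu=(1+h)^2$ and $L_2=1+h$. Let $\mathbb P$ be uniform on $\{-1-h,\,1-h\}$ and $\mathbb Q$ uniform on $\{-1+h,\,1+h\}$. Then $\mu(v)=-2hv$ and $\mathrm{MMD}^2=4h^2$. By (6), $s^2=32h^2$. Hence $\mathcal F^*=h/\sqrt2>0$, and (7) tends to $1$.

Take $\epsilon=2h$, so that $\eta=2h(1+h)=(1+h)s/\sqrt8$. The attack $\tilde y_i=y_i-2h$ presents the test with two independent samples from $\mathbb P$. The test therefore rejects with probability at most $\alpha$. ∎

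*Proof of (b).* Let $\mathcal X=[0,1]$, let $\mathbb P$ be the point mass at $0$, and let $\mathbb Q$ be Bernoulli with mean $p=0.99$. Then $\mu(v)=-pv$ and $\mathrm{MMD}^2=p^2$. By (6), $s^2=4p^3(1-p)$. Thus $(\mathcal F^*)^2=p/(4(1-p))>16$, and for large $n$, (7) is at least $\Phi(4\sqrt n)\ge1-e^{-8n}$.

With probability $100^{-n}$, all test observations equal $0$. These data occur with certainty when both distributions are the point mass at $0$, so a level-$\alpha$ test accepts them with probability at least $1-\alpha$. Therefore $\mathrm{TP}(\hat\theta)\le1-(1-\alpha)100^{-n}$. The claim follows because $e^8>100$. ∎

**Remark 4.** The failure of (3) is not peculiar to the linear kernel. For $k(x,y)=e^{-(x-y)^2}$ and the distributions in (a),

$$
\mu(-1-h)-\mu(1-h)=\tfrac12\big(e^{-(2-2h)^2}-e^{-(2+2h)^2}\big)>0.
$$

So $s>0$ by (6), $\mathcal F^*>0$, and the same attack refutes (3).

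**Remark 5.** Restricting (3) to the attack of Xu et al., which minimizes $\hat{\mathcal F}$, does not rescue it. In (a), put $w_i=x_i-y_i+2h$. The shifted sample has

$$
n\widehat{\mathrm{MMD}}^2=\frac{(\sum_iw_i)^2-\sum_iw_i^2}{n-1},
$$

which converges in law to $2(Z^2-1)$ with $Z$ standard normal. This limit is negative with probability above $2/3$. Since $\hat{\mathcal F}$ has the sign of the statistic, the minimizing attack yields a negative statistic whenever the shift does. For any threshold $r\ge0$, the power is thus below $1/3$ for all large $n$.

### B.5. The Rejection Threshold

**Lemma 2.** *The $(1-\alpha)$-quantile of $n\widehat{\mathrm{MMD}}^2$ satisfies (2), both under any null $\mathbb P=\mathbb Q$ and under a uniformly random permutation of any $2n$ fixed points of $\mathcal X$.*

*Proof.* In both cases the law of the data is unchanged by exchanging $x_i$ and $y_i$, which replaces $W_i$ by $-W_i$. So $n\widehat{\mathrm{MMD}}^2$ has the same law as $\frac1{n-1}\sum_{i\ne j}\tau_i\tau_jH_{ij}$, where the $\tau_i$ are uniform signs, independent of each other and of the data. Given the data, this quantity has mean zero, and flipping one sign changes it by at most $b=16\nu$.

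By McDiarmid (1989), a function of $n$ independent variables that changes by at most $b$ in each variable exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(nb^2))$. For $t=12\nu\sqrt{n\log(1/\alpha)}$, this bound equals $\alpha^{9/8}\le\alpha$. ∎

## C. Related Works

**Learned kernels and attacks.** The closest work is Xu et al. (2022), to whom the model, the assumptions and the form of the bound are due. Their argument extends the analysis of Liu et al. (2020), who proved that the empirical criterion converges uniformly on $\bar\Theta_s$ and derived an asymptotic power bound without an attack. We neither use nor reprove that convergence theorem.

**Witness functions and test locations.** Identity (6) is known. See Kübler et al. (2022, Appendix A.5) and, in operator form, Wei et al. (2026). Evaluating the witness at individual points is the idea behind the tests of Chwialkowski et al. (2015) and Jitkrittum et al. (2016). Here the location is only a proof device. To our knowledge, the new observations are that the variance floor supplies such a location and that it gives the sharp radius $s/\sqrt8$.

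**Exponential consistency and robust tests.** Exponential concentration of MMD statistics appears in Gretton et al. (2012), and Zhu et al. (2018) study the type II error exponent without an attack. Schrab and Kim (2025) bound an adversary's effect deterministically and then analyze the clean sample, as we do. Their adversary replaces a limited number of points arbitrarily, whereas ours moves every point slightly. The random exchange of pairs in Lemma 2 is a standard tool for permutation tests (see Kim et al., 2022).
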